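# Entropy Concentration from Lower Tails: A Story of Under-Visited States

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of parallel exploration by De Paola et al. (2025) rests on a bound on the probability that the entropy of a sample falls short of the entropy of its source. Their argument controls each empirical frequency from both sides, and then compares the states through the shape of a variance-to-entropy ratio. *Is either step needed?* We give a short, self-contained proof that uses neither. Adding a linear term makes the entropy monotone in every coordinate, so that only under-visited states matter. What remains follows from $\log x\le x-1$, the AM–GM inequality and the lower-tail Chernoff bound. The proof recovers the theorem with its exact constants, and it lowers the dependence on the number of states in the exponent from cubic to quadratic.

## 1. Introduction

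In *state entropy maximization* (Hazan et al., 2019), an agent without rewards tries to spread its visits across the environment. Since it collects finitely many samples, the entropy of its data may be smaller than the entropy its policy promises. The main theorem of De Paola et al. (2025, Theorem 4.1) bounds this loss with high probability, and it is their theoretical motivation for giving parallel agents specialized, low-entropy policies.

Two features make the bound delicate. It does not depend on the smallest state probability, although the entropy has unbounded slope near the boundary of the simplex. It also improves as the distribution approaches a point mass. This leads to our question:

> *How little do we need to know about the empirical frequencies to obtain both features?*

We show that one lower bound per state is enough.

**Original Contributions.** This note provides:

- A bound on the entropy loss that involves only the under-visited states (Appendix A, Eq. (4));
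- An elementary proof of the theorem of De Paola et al. (2025), in a stronger form (Section 4 and Appendix A).

## 2. Preliminaries

We first fix the notation and recall the only concentration inequality we use.

**Notation.** Logarithms are natural, and $0\log 0=0\log(1/0)=0$. For a distribution $p$ on $[S]=\{1,\dots,S\}$, we write
$$
\mathcal H(p)=\sum_i p_i\log\frac1{p_i},\qquad \mathrm{Var}(p)=\sum_i p_i(1-p_i).
$$

**Sampling Model.** We draw $n$ independent samples from $p$ and call $\hat p$ their empirical distribution. In the exploration setting, $p$ is the state distribution $d_\pi$ of a policy and $\hat p$ is $d_n$. Nothing else about the decision process is used.

**Lower-Tail Chernoff Bound.** If $Z$ is a sum of independent Bernoulli variables and $\mu=\mathbb E Z>0$, then
$$
\mathbb P(Z\le \mu-a)\le e^{-a^2/(2\mu)}\qquad\text{for all }a>0. \tag{1}
$$
This is a textbook fact (Mitzenmacher & Upfal, 2005, Chapter 4). To prove it, note that $\mathbb E e^{-tZ}\le e^{\mu(e^{-t}-1)}\le e^{\mu(-t+t^2/2)}$ for $t\ge0$, and apply Markov's inequality with $t=a/\mu$.

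## 3. Problem Formulation

We seek an upper tail bound for the *entropy loss* $\mathcal H(p)-\mathcal H(\hat p)$. The sample will enter the analysis only through the following quantities.

**Definition 3.1 (Shortfall).** The shortfall of state $i$ is $\Delta_i=\max\{p_i-\hat p_i,\,0\}$. The state is *under-visited* if $\Delta_i>0$.

If $p$ is a point mass, the loss is identically zero and the ratio $\mathrm{Var}(p)/\mathcal H^2(p)$ is undefined. We set this case aside.

## 4. Concentration of the Entropy from Lower Tails

We now state the result and explain why it has a short proof.

> **Theorem 4.1.** Let $p$ be a distribution on $[S]$ that is not a point mass, and let $\hat p$ be the empirical distribution of $n$ independent samples from $p$. For every $\epsilon>0$,
> $$
> \mathbb P\big(\mathcal H(p)-\mathcal H(\hat p)>\epsilon\big)\;\le\; S\exp\!\left(-\frac{n\epsilon^2\,\mathrm{Var}(p)}{8S(S-1)\,\mathcal H^2(p)}\right)\;\le\; 2S\exp\!\left(-\frac{n\epsilon^2\,\mathrm{Var}(p)}{2S^3\,\mathcal H^2(p)}\right). \tag{2}
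> $$
> In particular, for $\delta\in(0,1)$, the loss is at most $\epsilon$ with probability at least $1-\delta$ whenever
> $$
> n\ge\frac{2S^3\,\mathcal H^2(p)}{\epsilon^2\,\mathrm{Var}(p)}\log\frac{2S}{\delta}.
> $$

The rightmost bound in (2) and the sample size are those of De Paola et al. (2025). Appendix A contains the complete proof.

**Key Remarks.** The sample size is a sufficient condition obtained by inverting the tail bound, which is also how we read the original statement. The base of the entropy is immaterial, since (2) depends on it only through $\epsilon/\mathcal H(p)$. Moreover, (1) does not require identical distributions. The proof therefore also covers independent samples pooled from agents with different policies, with $p=\mathbb E\hat p$ their mixture.

**Primary Insight.** The function $x\log(1/x)$ first rises and then falls, so a term-by-term analysis has to guard against errors in both directions. However, $p$ and $\hat p$ have the same total mass. We can thus replace this function by
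$$
g(x)=x+x\log(1/x)
$$
without changing the loss. Since $g$ is increasing on $[0,1]$, over-visited states can be discarded. The remaining deviations are lower tails, and by (1) these are sub-Gaussian at scale $\sqrt{p_i/n}$ however small $p_i$ is.

**Comparison with the Original Argument.** Both proofs take a union bound over the states. The original one also relies on three ingredients that we do not need.

- **A two-sided minorant.** It bounds $x\log(1/x)$ from below by a piecewise linear function around each $p_i$. We use monotonicity and $\log x\le x-1$.
- **A two-sided Bernoulli bound.** It passes from the relative-entropy form of the Chernoff bound to $\mathbb P(|\hat p_i-p_i|>a)\le 2e^{-na^2/(2p_i(1-p_i))}$. This inequality is false as stated, so the step needs a repair: for $n=1$, $p_i=0.01$ and $a=1/2$, the left side is $0.01$ and the right side is below $10^{-5}$. We use only (1).
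- **The shape of a ratio.** It needs $x(1-x)/\mathcal H^2(x,1-x)$ to decrease on $(0,1/2]$, which is asserted and illustrated with a plot but not derived. We compare each state with the second most likely one, again by $\log x\le x-1$.

## 5. Related Work

We review the closest results and the origin of the ideas we use.

**State Entropy Maximization.** The objective is due to Hazan et al. (2019). De Paola et al. (2025) introduced its parallel version, together with the theorem studied here and the use of a union bound over states to prove it. De Paola et al. (2026) scale the method to continuous domains. We know of no earlier proof of the theorem other than the original one.

**Entropy Differences.** The closest precedent for our first step is due to Bobkov, Chistyakov & Götze (2019, Section 11). They bound an entropy difference by $\chi^2+\sqrt{M\chi^2}$, where $\chi^2$ is the chi-square divergence and $M=\sum_i p_i\log^2(1/p_i)$. Our Eq. (4) is a version of that inequality in which the divergence is summed over under-visited states only. The restriction matters because a single visit to a very rare state makes the full divergence large. Under-sampled symbols are also singled out by Mourtada (2025), in the estimation of distributions in relative entropy. The inequalities $1-\max_ip_i\le\mathrm{Var}(p)\le2(1-\max_ip_i)$ in our last step are familiar from nearest-neighbor classification (Cover & Hart, 1967).

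**Concentration of Plug-in Estimates.** Antos & Kontoyiannis (2001) use bounded differences to concentrate the empirical entropy around its mean. Agrawal (2020) gives tail bounds for the empirical relative entropy, and Cohen et al. (2021) give dimension-free error bounds in terms of moments of information such as $M$. Our proof uses none of these results.

## 6. Conclusions

The entropy concentration theorem of De Paola et al. (2025) follows from lower-tail bounds on the individual visit counts. Once the entropy is made monotone, neither upper tails nor any analysis of the binary entropy is required. The same argument halves the prefactor and replaces $S^3$ by $4S(S-1)$. We do not claim that this dependence on $S$ is optimal.

## A. Main Proof

*Proof of Theorem 4.1.* States of probability zero are never sampled, and the bounds in (2) increase with $S$. We may therefore assume $p_1\ge p_2\ge\dots\ge p_S>0$, with $S\ge2$. Write
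$$
H=\mathcal H(p),\qquad V=\mathrm{Var}(p),\qquad \ell_i=\log\frac1{p_i},\qquad M=\sum_i p_i\ell_i^2>0 .
$$
The loss never exceeds $H$, so we may also assume $\epsilon\le H$.

**Discarding the Over-Visited States.** The function $g(x)=x+x\log(1/x)$ is increasing on $[0,1]$, because $g'(x)=\log(1/x)$. Let $x_i=\min\{p_i,\hat p_i\}=p_i-\Delta_i$. From $\log x\le x-1$ we have $x_i\log(x_i/p_i)\le -x_i\Delta_i/p_i$, and hence
$$
g(p_i)-g(\hat p_i)\;\le\; g(p_i)-g(x_i)\;=\;\Delta_i\ell_i+\Delta_i+x_i\log\frac{x_i}{p_i}\;\le\;\Delta_i\ell_i+\frac{\Delta_i^2}{p_i}. \tag{3}
$$
By AM–GM, $\Delta_i\ell_i\le\frac{\epsilon}{2M}\,p_i\ell_i^2+\frac{M}{2\epsilon}\,\Delta_i^2/p_i$. Summing (3) over $i$ and using $\sum_ip_i=\sum_i\hat p_i$ gives
$$
H-\mathcal H(\hat p)\;\le\;\frac\epsilon2+\frac{M+2\epsilon}{2\epsilon}\sum_i\frac{\Delta_i^2}{p_i}. \tag{4}
$$

**Applying the Lower-Tail Bound.** If the loss exceeds $\epsilon$, then by (4) some state has $\Delta_i^2/p_i>u$, where $u=\epsilon^2/\big(S(M+2\epsilon)\big)$. For each $i$, this has probability at most $e^{-nu/2}$, by (1) with $Z=n\hat p_i$ and $a=n\sqrt{up_i}$. Therefore
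$$
\mathbb P\big(H-\mathcal H(\hat p)>\epsilon\big)\le S\exp\!\left(-\frac{n\epsilon^2}{2S(M+2\epsilon)}\right). \tag{5}
$$

**Comparing with the Second Most Likely State.** Let $\lambda=2H/V$. Since $1-p_i\le\ell_i$, we have $V\le H$, so $\lambda\ge2$. The formula $V=\sum_ip_i(1-p_i)$ also gives
$$
p_2\le 1-p_1\le V\le2(1-p_1).
$$
Thus $H\ge\sum_{i\ge2}p_i\ell_i\ge(1-p_1)\ell_2\ge V\ell_2/2$, which shows that $\ell_1\le\ell_2\le\lambda$. The first two states therefore contribute at most $\lambda H$ to $M$ in total. For $i\ge3$, put $r=\sqrt{p_2/p_i}\ge1$. Then
$$
\ell_i=\ell_2+2\log r\le\lambda+\lambda(r-1)=\lambda r,\qquad\text{so}\qquad p_i\ell_i^2\le\lambda^2p_2\le\lambda^2V=2\lambda H .
$$
Adding these contributions, and using $2\epsilon\le\lambda H$, we obtain
$$
M+2\epsilon\le\lambda H+2(S-2)\lambda H+\lambda H=4(S-1)\frac{H^2}{V}.
$$

Substituting this into (5) proves the first inequality in (2). The second follows from $4(S-1)\le S^2$. The sample size is obtained by requiring the last expression in (2) to be at most $\delta$. $\qquad\blacksquare$
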